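# Limits of Size-Aware Caching with Queues and Eviction Hands

Claude

*Autonomous unpublished manuscript*

## Abstract

Size-aware SIEVE and its segmented hybrids keep objects in a few queues and evict them with a moving hand. We determine the best worst-case performance of such designs. Object sizes lie in $[1,R]$, every miss costs one, and an online, possibly randomized policy examines $w$ objects per request on average. Fix an architecture with $a$ queues, let $w\ge 2a$, and give the policy a fixed factor $\beta>1$ more memory than the offline optimum. For large caches, the best competitive ratio is
$$\Theta\big(\max\{1,(R/w^b)^{1/a}\}\big),$$
where $b$ counts cycles along which objects can circulate. A SIEVE list has $(a,b)=(2,1)$, and its hybrids have $(3,1)$. With any fixed number of retention tokens, these policies have object hit rate $O(\log\log R/\log R)$ on synthetic traces where per-size LRU lists reach $1-o(1)$. A hand that can move in both directions attains a constant ratio in a single list with $O(\log R)$ steps per miss.

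## 1 Introduction

A cache that values every request equally should keep a small object longer than a large one with the same evidence of reuse. GreedyDual-Size and Landlord make the retention time inversely proportional to size [3, 4]. They are usually implemented with a priority queue, whereas many caches in use consist of a few lists and an eviction hand.

Tanvir and Kesidis [1] ask how much of the benefit of size awareness is available inside these simpler structures. They give each object in SIEVE [2] up to two retention tokens according to its size, and they place the same rule inside 2Q, ARC, and S3-FIFO. Two tokens raise the object hit rate of SIEVE by up to 27.7% on their production traces. Eight tokens do better, and the hybrids are most often the best. This leaves open how far better thresholds, more tokens, or more segments could go.

Consider a 40 kB object and a 2 GB object in the same queue. Landlord would retain the first about fifty thousand times longer than the second. A hand fast enough to remove the large object on time must pass the small one many times, or else evict it early. A slow hand leaves large objects in memory after their last use. The difficulty is in reaching the right victim, so it remains however well the policy ranks objects.

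We quantify this conflict for caches in which a resident object can be reached only when it is requested or when a hand gets to it. The lower bounds hold for large caches and for all online policies in this model. They allow randomization, admission control, unlimited metadata and ghost history, and any constant factor of extra memory. The upper bounds use a constant factor of extra memory. The contributions are these.

- We find the optimal tradeoff between misses and hand steps for every fixed architecture, up to constant factors (Section 4). With sizes in $[1,R]$ and $w$ steps per request, $6\le w\le R$, the best ratio is $\Theta((R/w)^{1/2})$ for a SIEVE list. It is $\Theta((R/w)^{1/3})$ for the architecture of the hybrids in [1].
- We find the object hit rate that can be guaranteed on traces where the optimum almost always hits (Section 5). With $w=\Theta(R^\eta)$ for fixed $0<\eta\le1$ and a sufficient constant factor, it tends to $\min\{1,b/\lceil1/\eta\rceil\}$ as $R$ grows. With a fixed number of tokens it tends to zero.
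- We show what a constant ratio requires (Section 6). At constant overhead, $\Theta(\log R)$ queues are necessary and sufficient. With a two-way hand, one list and $O(\log R)$ steps per miss suffice.

Section 2 gives the model and reviews earlier work. Section 3 presents the traces and two lemmas, whose proofs are in the appendices. Sections 4–6 contain the results, Section 7 discusses them, and Section 8 concludes.

## 2 Background and Queue-Based Cache Replacement

### 2.1 Cache Model and Objectives

Each object $x$ has a fixed integer size $L_x\in[1,R]$. A cache starts empty, and an object can enter it only when requested. Admission is optional. The object hit rate is the fraction of requests that are hits.

Let $\mathrm{OPT}_B$ be the least number of misses of an offline cache with $B$ bytes. Following Sleator and Tarjan [12], we let the online cache be larger. A policy has *ratio* $c$ if its expected number of misses is at most $c\,\mathrm{OPT}_B+O(1)$ on every trace. It has *overhead* $w$ if its expected number of hand steps, defined in Section 2.3, is at most $wQ+O(1)$ on every trace of $Q$ requests. The additive terms may depend on anything except the trace.

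### 2.2 Earlier Work on Object Size and Queues

Landlord with capacity $k$ has ratio $k/(k-B+1)$ against an offline cache of size $B\le k$ that admits every requested object [4]. This guarantee places no restriction on how victims are found. Aggarwal et al. keep one LRU list per geometric size class [6]. CAMP approximates GreedyDual-Size to a fixed precision with logarithmically many LRU lists [5]. Our upper bounds build on Landlord and on CAMP's observation that objects with equal rounded lifetimes can share a queue. These works give no lower bound on the number of queues or hand steps.

The closest lower bounds concern queue machines [7, 8]. Hühne showed that online simulation of $t$ steps of $k+1$ queues by $k$ queues takes time $t^{1+1/k}$, up to polylogarithmic factors [7]. A simulator must preserve all its data, whereas a cache may discard any object and pay for a later miss. Our bound therefore needs a different argument, and it also depends on which moves between queues are permitted.

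Recent work on SIEVE and its relatives includes stochastic performance models [9, 10] and modifications for scan resistance [11]. We know of no earlier tradeoff between size range, hand steps, and misses for these designs.

### 2.3 Queue Architectures

An *architecture* is a directed graph $G$, with loops allowed, whose vertices are queues. Every resident object lies in exactly one queue, and each queue is ordered by the time at which its objects were appended. The queues share the byte capacity arbitrarily, and the capacity must be respected after each request. While serving a request, a policy may do the following in any order.

1. **Place the requested object**, once. It may be left as it is, dropped, or put at the newest end of any queue. This is free.
2. **Examine the oldest object** of a queue $u$. The object is evicted, or it is moved to the newest end of a queue $v$ with $(u,v)\in G$. This costs one *hand step*.
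3. **Search a queue that has a loop.** Its $i$ oldest objects are examined at a cost of $i$ steps. Each is evicted, moved along an edge, or left in place. An object left in place is regarded as having used the loop.

Operations 2 and 3 may be repeated. Decisions may depend on the whole past and on random bits.

Two parameters of $G$ matter. The first is $a$, the number of queues. The second is $b$, the largest length of a sequence of directed cycles $C_1,\dots,C_b$ in which every cycle has a vertex lying on no earlier cycle. Loops count as cycles, and $b\le a$.

### 2.4 SIEVE and Segmented Policies

A *plain segment* is a queue without a loop, such as a FIFO or LRU list. A *looped segment* is a queue with a loop, such as CLOCK.

A *SIEVE segment* is a list in insertion order. Its hand moves from older to newer objects and either evicts or passes each one. After the newest object, the hand wraps to the oldest. We allow it to wait at the newest end before wrapping.

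A SIEVE segment is a special use of two queues joined in a 2-cycle. One queue holds the objects at or ahead of the hand and receives new objects. An object that the hand passes moves to the other queue. At a wrap the first queue is empty, and the two exchange roles.

A *segmented cache* is a sequence of segments in which a hand may also promote an object to a later segment. Its only cycles are those within segments. Each plain, looped, or SIEVE segment therefore adds $(1,0)$, $(1,1)$, or $(2,1)$, respectively, to $(a,b)$. Table 1 lists the main cases.

**Table 1.** Architectures and the order of the best ratio attainable on each (Corollary 1), with values below one read as one. A named policy may do worse than its architecture allows. The mark ! denotes the size-aware policies of [1]. A dagger assumes that victims are found by linear search from the oldest end.

| Segments | Policies | $(a,b)$ | Best ratio |
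|---|---|---|---|
| plain | FIFO, LRU, AdaptSize [16] | $(1,0)$ | $R$ |
| looped | CLOCK, LRU-MIN† | $(1,1)$ | $R/w$ |
| plain, plain | 2Q [13], ARC [14] | $(2,0)$ | $R^{1/2}$ |
| plain, looped | S3-FIFO [15], S3-FIFO! | $(2,1)$ | $(R/w)^{1/2}$ |
| SIEVE | SIEVE, MT-SIEVE, DT-SIEVE, SIEVE-K8 | $(2,1)$ | $(R/w)^{1/2}$ |
| looped, looped | 2Q!†, ARC!† | $(2,2)$ | $R^{1/2}/w$ |
| plain, SIEVE | 2Q-SIEVE!, ARC-SIEVE!, S3-FIFO-SIEVE! | $(3,1)$ | $(R/w)^{1/3}$ |

With at most $K$ tokens, an object is examined at most $K+1$ times in a SIEVE segment after each request to it. A hybrid adds at most one examination in the cold queue. All the SIEVE-based policies of [1] thus have overhead at most $K+2$.

## 3 Methodology

### 3.1 Synthetic Traces

Fix class sizes $L_1,\dots,L_m$ that are powers of two, not necessarily distinct, and a turnover probability $\delta\in(0,1)$. Let $L_{\max}$ be the largest size, and let $h$ be the largest multiple of $L_{\max}$ with $mh\le B$. Class $j$ has
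$$n_j=h/L_j$$
*slots*. The trace proceeds in rounds of $m$ requests, one for each class, and each class visits its slots cyclically. The first visit to a slot requests a new object of size $L_j$. Each later visit independently requests a new object of that size with probability $\delta$, and otherwise repeats the slot's previous object. We call this the *turnover trace*.

The trace is easy to cache. Give class $j$ its own LRU list of $n_j$ objects. These lists use at most $B$ bytes and miss only on first requests, so their long-run hit rate is $1-\delta$.

For any policy, let $H$ be the limit superior of its expected hit rate over the first $T$ rounds as $T\to\infty$. The main lemma says that each queue can serve only a short range of sizes, and that extra hand steps can widen only $b$ of these ranges.

**Lemma 1.** *Let $\varepsilon,\delta\in(0,1)$, $\beta\ge1$, $w\ge1$, and $B\ge 2amL_{\max}/(\delta\varepsilon^2)$. Put*
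$$\lambda=\Big\lceil\frac{2\beta}{\varepsilon\delta}\Big\rceil,\qquad p=\frac{2\lambda\min\{a,w+1\}}{\varepsilon},\qquad q=\frac{2\lambda(w+1)}{\varepsilon}.$$
*Call an interval $(s,ps]$ narrow and an interval $(s,qs]$ wide. Let $\kappa$ be the largest number of classes whose sizes can be covered by $a-b$ narrow intervals and $b$ wide intervals. On the turnover trace, every online policy on $G$ with capacity $\beta B$ and overhead $w$ satisfies*
$$H\le \kappa/m+5\varepsilon .$$

Appendix A gives the proof. It assumes no steady state: a policy may change the speeds and roles of its queues at any time. Below, $\bar p\le\bar q$ denote $p$ and $q$ rounded up to powers of two.

### 3.2 Deadline Policies

Our upper bounds use Landlord without credit refresh [4]. Define the *target lifetime* of an object by $z_x=R/L_x\in[1,R]$. Ages and lifetimes are measured on the virtual clock of Algorithm 1.

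> **Algorithm 1: Deadline policy**
>
> **State:** a clock $V$, initially $0$, and a deadline for each resident object.
>
> **On a hit:** do nothing.
>
> **On a miss for $x$:** while $x$ does not fit, advance $V$ to the next value at which hand steps are scheduled, and perform all those steps. Then admit $x$ with deadline $V+\ell_x$.
>
> **Requirement:** the scheduled steps evict each object exactly when $V$ reaches its deadline.

**Lemma 2.** *Let $\beta>1$. If every admission has $z_x\le\ell_x\le\gamma z_x$, then Algorithm 1 with capacity $\beta B+R$ has at most $\frac{\gamma\beta}{\beta-1}\mathrm{OPT}_B$ misses.*

This is a routine variant of Young's analysis, proved in Appendix B. The task in each construction is to choose lifetimes that the hands can enforce cheaply.

## 4 Misses and Policy Overhead

### 4.1 The Lower Bound

**Theorem 1.** *Let $c,w,\beta\ge1$ and $\Gamma=10^4\beta(a+1)^7$. If*
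$$R\ge(\Gamma c)^a\,w^b,$$
*then for all sufficiently large $B$, no online policy on $G$ with capacity $\beta B$ and overhead $w$ has ratio $c$.*

*Proof.* Put $m=(a-b+1)(b+1)$, $\varepsilon=1/(10m)$, and $\delta=1/(4mc)$. Use one class for each pair $(i,j)$ with $0\le i\le a-b$ and $0\le j\le b$, and give it size $\bar p^{\,i}\bar q^{\,j}$.

We have $\lambda\le81\beta m^2c$ and $m\le(a+1)^2$. Hence $\bar p\le40am\lambda\le\Gamma c$ and $\bar q\le80wm\lambda\le\Gamma cw$, so all sizes are at most $R$.

We claim that $\kappa\le m-1$. Given $a-b$ narrow and $b$ wide intervals, start at size $1$. While the current size is covered, select an interval that covers it. Multiply the size by $\bar p$ if that interval is narrow, and by $\bar q$ if it is wide. The new size lies above the selected interval, so no interval is selected twice. The process therefore stays among the class sizes and stops at an uncovered one.

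Lemma 1 now gives $H\le1-1/(2m)$. The expected value of $\mathrm{OPT}_B$ is at most $\delta Q+O(1)$, so ratio $c$ would give $H\ge1-c\delta=1-1/(4m)$. This is a contradiction. ∎

### 4.2 A Matching Policy

**Theorem 2.** *Let $c\ge1$ and $\beta>1$, and let $w\ge1$ be an integer. If $R\le c^aw^b$, then a deterministic online policy on $G$ with capacity $\beta B+R$ has ratio $(c+1)\beta/(\beta-1)$ and uses at most $2aw$ hand steps per miss, amortized. In a segmented cache, its SIEVE segments obey the hand rules of Section 2.4.*

*Proof.* Take cycles $C_1,\dots,C_b$ as in the definition of $b$. List the vertices of $C_1$, then the new vertices of $C_2$, and so on, and finish with the remaining vertices. Call the list $u_1,\dots,u_a$. Mark the last new vertex of each cycle; it has the largest index on that cycle. Set $P_0=1$ and
$$d_i=cP_{i-1},\qquad P_i=\begin{cases}wd_i,&u_i\text{ marked},\\ d_i,&\text{otherwise.}\end{cases}$$
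The $d_i$ are nondecreasing, and $P_a=c^aw^b\ge R$.

Every object appended to $u_i$ is examined exactly $d_i$ clock units later. Objects in a queue become due in queue order, so this schedule is feasible.

Admit $x$ to the queue $u_i$ with the least $i\ge1$ such that $z_x\le P_i$. Then $P_{i-1}\le z_x$, so $d_i\le cz_x$. There are two cases.

- If $u_i$ is unmarked, evict $x$ at its first examination. Its lifetime is $d_i\in[z_x,cz_x]$.
- If $u_i$ is marked, move $x$ around the corresponding cycle, and evict it at the first examination at which its age is at least $z_x$. All delays on the cycle are at most $d_i$, so its lifetime lies in $[z_x,z_x+d_i]$. Since $z_x\le wd_i$, it is examined at most $w$ times in $u_i$ and at most $aw$ times altogether.

Lemma 2 applies with $\gamma=c+1$. Appendix C obtains the same lifetime bounds in a SIEVE segment with at most $4w\le2aw$ examinations per admission. ∎

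**Corollary 1.** *Fix $G$ and $\beta>1$. For $w\ge2a$ and sufficiently large $B$, the best ratio of an online policy with capacity $\beta B$ and overhead $w$ is*
$$\Theta\big(\max\{1,(R/w^b)^{1/a}\}\big).$$
*The constants depend only on $a$ and $\beta$, and the statement holds with or without randomization.*

*Proof.* The lower bound follows from Theorem 1 and the fact that every ratio is at least one. For the upper bound, apply Theorem 2 with $\lfloor w/(2a)\rfloor$ in place of $w$ and $(1+\beta)/2$ in place of $\beta$. For large $B$, the resulting capacity is at most $\beta B$. ∎

## 5 Object Hit Rate

A large ratio is compatible with a high hit rate when misses are rare. The next theorem shows that the loss can also be a large fraction of all requests.

**Theorem 3.** *Fix $G$ and an integer $N\ge1$.*

*(a) Suppose $N\ge2$. For all $\varepsilon,\delta\in(0,1)$ and $\beta\ge1$ there is a constant $C$ with the following property. If $w\ge1$, $R\ge Cw^{N-1}$, and $B$ is sufficiently large, there is a turnover trace on which LRU lists with $B$ bytes have hit rate $1-\delta$, while every online policy on $G$ with capacity $\beta B$ and overhead $w$ has*
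$$H\le b/N+\varepsilon.$$

*(b) A randomized online policy on $G$ with capacity $2B+R$ and at most $2a\lceil R^{1/N}\rceil$ amortized steps per miss has expected hit rate at least*
$$\min\{1,b/N\}\,(1-4\delta)$$
*on every trace with $\mathrm{OPT}_B\le\delta Q$.*

*Proof.* (a) Apply Lemma 1 with $\varepsilon/10$ in place of $\varepsilon$. Put $g=\lceil2a/\varepsilon\rceil$ and $Y=\bar p^{\,g-1}\bar q$. Use the $gN$ sizes $\bar p^{\,i}Y^j$ with $0\le i<g$ and $0\le j<N$. Since $\bar p=O(1)$ and $\bar q=O(w)$, the largest size is at most $Cw^{N-1}$ for a suitable $C$.

Any two sizes differ by a factor of at least $\bar p$, and sizes with different $j$ differ by a factor of at least $\bar q$. A narrow interval thus covers at most one class, and a wide interval covers at most $g$. Therefore
$$H\le\frac{a+bg}{gN}+\frac\varepsilon2\le\frac bN+\varepsilon.$$

(b) Partition $[1,R]$ into $N$ bands whose endpoints have ratio $W=R^{1/N}$. Choose $b'=\min\{b,N\}$ bands uniformly at random, and let their lower endpoints be $s_1<\dots<s_{b'}$. Admit only objects whose target lifetimes lie in a chosen band.

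Give delay $s_i$ to each vertex of $C_i$ that lies on no earlier cycle. An object in the $i$th chosen band starts at one such vertex and circulates on $C_i$ until its age at an examination is at least $z_x$. All delays on $C_i$ are at most $s_i\le z_x$, so its lifetime lies in $[z_x,2z_x]$. It is examined at most $a\lceil W\rceil$ times. If $C_i$ is a SIEVE segment, use Appendix C with $d=s_i$, $w=\lceil W\rceil$, and only long objects.

Fix an optimal offline schedule. Let $Q'$ be the number of requests in the chosen bands, and let $F'$ be the number of those requests that the schedule misses. Lemma 2, applied to this subtrace with $\beta=\gamma=2$, gives at least $Q'-4F'$ hits. Each band is chosen with probability $b'/N$, so
$$\mathbb E[Q'-4F']=\frac{b'}{N}\,(Q-4\,\mathrm{OPT}_B).\qquad\blacksquare$$

Take $N=\lceil1/\eta\rceil$ for fixed $0<\eta\le1$, so that $1/N\le\eta$ and $\eta(N-1)<1$. Consider large caches with capacity $3B$ and overhead $4aR^\eta$, or any larger constant multiple of $R^\eta$. As $R\to\infty$ and then $\delta\to0$, the best guaranteed hit rate tends to
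$$\min\{1,\;b/\lceil1/\eta\rceil\}.$$
For SIEVE and its hybrids, the limit is $1/2$ when $1/2\le\eta<1$, is $1/3$ when $1/3\le\eta<1/2$, and so on. The next bound covers smaller overheads.

**Corollary 2.** *Fix $G$ and $\beta\ge1$, and let $R\ge4$. For sufficiently large $B$ there is a turnover trace on which LRU lists with $B$ bytes have hit rate at least $1-1/\log_2R$, while every online policy on $G$ with capacity $\beta B$ and overhead $w\ge1$ has*
$$H\le\frac{b\log_2w+O(\log\log R)}{\log_2R}.$$

*Proof.* Use all $m=\lfloor\log_2R\rfloor+1$ powers of two up to $R$, with $\varepsilon=\delta=1/m$. Then $p=O(m^3)$ and $q=O(wm^3)$. Hence
$$\kappa\le(a-b)\lceil\log_2p\rceil+b\lceil\log_2q\rceil\le b\log_2w+O(\log m),$$
and Lemma 1 gives the claim. ∎

## 6 Attaining a Constant Ratio

### 6.1 More Queues

Theorem 2 with $c=2$ gives a constant ratio at constant overhead with $\lceil\log_2R\rceil$ plain queues, in agreement with CAMP [5]. No architecture can do so with asymptotically fewer.

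**Theorem 4.** *Let $c,w,\beta\ge1$ and $q=40(w+1)\lceil160\beta c\rceil$. For sufficiently large $B$, an online policy on $a$ queues with capacity $\beta B$, overhead $w$, and ratio $c$ requires*
$$a\ge\frac{\log_2R}{2\lceil\log_2q\rceil}.$$

*Proof.* Use all $m\ge\log_2R$ powers of two up to $R$, with $\varepsilon=1/20$ and $\delta=1/(4c)$. Then $q$ has the value in Lemma 1. Ratio $c$ implies $H\ge3/4$, so $\kappa\ge m/2$. On the other hand, $\kappa\le a\lceil\log_2q\rceil$. ∎

### 6.2 A Two-Way Hand

We now step outside the model of Section 2.3. Keep SIEVE's single insertion-ordered list, but let the hand move in either direction at one step per object. The construction borrows the idea of generational garbage collection [18], which inspects young objects more often than old ones.

**Theorem 5.** *Let $\beta>1$, and let $c\ge2$ be an integer. With a two-way hand, a deterministic online policy with capacity $\beta B+R$ has ratio $2c\beta/(\beta-1)$ and uses at most $8(\lceil\log_cR\rceil+1)$ amortized steps per miss. It never reorders the list.*

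*Proof.* Use levels $0,\dots,\lceil\log_cR\rceil$. The level of $x$ is the least $j$ with $c^j\ge z_x$.

At each positive integer clock value $V$, let $i$ be the largest level such that $c^i$ divides $V$. The hand makes a *level-$i$ walk*: it goes from the newest end through all objects of age less than $2c^i$, and then returns. On the way it evicts each object whose level $j$ is at most $i$ and whose age is at least $c^j$. A walk that would contain no object is omitted.

An object of level $j$ is evicted at the first multiple of $c^j$ at which its age is at least $c^j$. Its age is then below $2c^j$, so the walk reaches it. Its lifetime lies in $[z_x,2cz_x]$, and Lemma 2 gives the ratio.

An object lies in at most two walks of each level. A walk through $n\ge1$ objects takes at most $2(n+1)\le4n$ steps, including a look at the first older object. This gives the step bound. ∎

## 7 Discussion

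**More retention tokens.** In large caches, a rule with at most $K$ tokens has ratio $\Omega((R/K)^{1/2})$ in standalone SIEVE and $\Omega((R/K)^{1/3})$ in the hybrids of [1]. This holds however the tokens are assigned. By Theorem 3 with $N=2$, guaranteeing a hit rate above $1/2+\varepsilon$ where the optimum reaches $1-\delta$ requires $K=\Omega(R)$.

**What segmentation adds.** A SIEVE hand separates its list into two parts that can be examined at different rates. This lowers the best exponent from $1$ for CLOCK to $1/2$. A cold queue lowers it to $1/3$. The cold queue adds no cycle, however, so the limiting hit rates of Section 5 do not change.

**Limitations.** These are worst-case bounds with large constants, for caches much larger than the largest object. The turnover trace is not an independent-reference workload, and the bounds do not dispute the gains measured in [1]. Policies that reach victims through a heap, an index, or random sampling, such as LHD [17], are outside the model.

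The matching policies are not token rules of the form used in [1]. They know $R$, schedule their hands in bursts, and may let a SIEVE hand wait before wrapping. We have not evaluated them on production traces. We also do not know whether the logarithmic overhead in Theorem 5 is necessary.

## 8 Conclusion

For large queue-based caches with a constant factor of extra memory, ratio $c$ and overhead $w$ cover a size range of order $c^aw^b$ and no more. Size-aware SIEVE and its hybrids have $b=1$, so no choice of thresholds or bounded token counts makes them competitive as the size range grows. A constant ratio is attainable with logarithmically many queues, or with a two-way hand and logarithmic overhead.

## A Details of the Hit-Rate Bound

This appendix proves Lemma 1. Run the policy on the infinite turnover trace, and count the hits in the first $T$ rounds, which contain $Q=mT$ requests. *Time $t$* means the end of round $t$. Terms written $O(1)$ do not depend on $T$.

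The assumption on $B$ gives $h\ge B/(2m)$. The capacity is therefore at most $2\beta mh$, and $n_j\ge a/(\delta\varepsilon^2)$ for every $j$. Put $M_j=\lambda n_j$. At time $t$, an object of class $j$ is

- *current* if it is the last object requested from its slot;
- *retired* if it is current and the next visit to its slot requests a new object;
- *young* if its first request came after round $t-M_j$.

### A.1 The Time Scale of a Queue

Let $\rho_u(t)$ be the least integer $r\ge1$ such that some object is appended to $u$ and afterwards examined in $u$, both within rounds $t-r+1,\dots,t+r$. Set $\rho_u(t)=\infty$ if there is no such $r$. We use two facts.

**(F1)** If $x$ is in $u$ at time $t-r$ and is neither examined nor requested in rounds $t-r+1,\dots,t+r$, then $\rho_u(t)>r$.

Indeed, everything appended to $u$ in those rounds is newer than $x$, and cannot be examined unless $x$ is.

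**(F2)** If an object of class $j$ is young at time $t$ and is examined in $u$ by time $t+M_j$, then $\rho_u(t)\le M_j$.

Indeed, that object was appended to $u$ after round $t-M_j$.

### A.2 Spreading Each Hit over Time

Suppose an object $x$ of class $j$ is hit in round $e\le T$. Its previous request was in round $e-n_j$. It is therefore resident and current at the $n_j$ times $t=e-n_j,\dots,e-1$. For each such $t$, create a *record* $(x,t)$ of weight $1/n_j$.

The total weight equals the number of hits. For a fixed class and time, there is at most one record per slot, so the weight is at most one. We delete three kinds of records and then bound the rest.

### A.3 Old Objects

Delete $(x,t)$ if $x$ is not young at time $t$. For a given slot and time, this requires the last $\lambda$ visits to be repeats. The probability is at most $(1-\delta)^\lambda\le1/(\delta\lambda)\le\varepsilon$. The expected weight deleted is at most $\varepsilon Q$.

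### A.4 Slow Queues

Delete a remaining record $(x,t)$ of class $j$ if, at time $t$, the object lies in a queue $u$ with $\rho_u(t)>M_j$.

Fix $j$ and $t$. Let $X_u$ be the number of young current objects of class $j$ in $u$, and let $D_u$ be the number of these that are retired. The policy is online, so given the history up to time $t$, the variable $D_u$ is binomial with parameters $X_u$ and $\delta$. Since $\sum_uX_u\le n_j$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_u\Big|X_u-\frac{D_u}{\delta}\Big|\le\mathbb E\sum_u\sqrt{X_u/\delta}\le\sqrt{an_j/\delta}\le\varepsilon n_j .$$
This bounds the deviation over all queues at once. It therefore applies to the set of queues with $\rho_u(t)>M_j$, even though that set depends on the future. The expected weight deleted for $(j,t)$ is at most
$$\varepsilon+\frac1{\delta n_j}\,\mathbb E\sum_{u:\,\rho_u(t)>M_j}D_u. \tag{1}$$

Call an object *stranded* if it is counted in the last sum for some $t\le T$, and let $Z$ be the number of stranded objects of all classes. An object of class $j$ is retired at only $n_j$ times. Summing (1) over $j$ and $t$ therefore gives at most $\varepsilon Q+\mathbb E Z/\delta$.

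An object stranded at time $t$ is never requested again. By (F2), it is not examined in its queue by time $t+M_j$. It thus stays resident at times $t+1,\dots,t+M_j$, using $L_jM_j=\lambda h$ byte-rounds. All these times are at most $T+\lambda h$, so the capacity constraint yields
$$Z\lambda h\le2\beta mh\,(T+\lambda h).$$
Hence $Z/\delta\le\varepsilon Q+O(1)$. The expected weight deleted in this step is at most $2\varepsilon Q+O(1)$.

### A.5 Short Stays

Consider a hit on $x$. Suppose $x$ is examined $k$ times between its placement at the previous request and the arrival of the hit. These examinations divide the $n_j$ record times into $k+1$ consecutive *pieces*, some possibly empty. The queues $v_0,\dots,v_k$ that hold $x$ during the pieces form a walk in $G$. Call piece $i$ *fresh* if $v_i\notin\{v_0,\dots,v_{i-1}\}$, and *repeated* otherwise.

Delete the records at the first $r$ and last $r$ times of each piece, where $r=\lfloor M_j/p\rfloor$ for a fresh piece and $r=\lfloor M_j/q\rfloor$ for a repeated piece.

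Let $S$ be the number of hand steps in the first $T$ rounds, so that $\mathbb ES\le wQ+O(1)$. Different hits involve different examinations. There are thus at most $\min\{aQ,Q+S\}$ fresh pieces and at most $S$ repeated pieces. A fresh piece loses weight at most $2\lambda/p=\varepsilon/\min\{a,w+1\}$. A repeated piece loses at most $2\lambda/q=\varepsilon/(w+1)$. The expected weight deleted is at most $2\varepsilon Q+O(1)$.

Now take a record $(x,t)$ that survives all three deletions, with $x$ in queue $u$. Times $t-r$ and $t+r$ lie in its piece, so (F1) gives $\rho_u(t)\ge r+1$. Together with Section A.4, this shows
$$M_j/p<\rho_u(t)\le M_j\quad\text{if the piece is fresh,}\tag{2}$$
$$M_j/q<\rho_u(t)\le M_j\quad\text{if the piece is repeated.}\tag{3}$$

### A.6 The Surviving Records

Fix $t$ and order the queues by increasing $\rho_u(t)$, breaking ties arbitrarily. Call a queue *closing* if it is the last vertex, in this order, of some directed cycle.

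There are at most $b$ closing queues. To see this, list them in order and choose one such cycle for each. No closing queue lies on the cycle chosen for an earlier one, so the cycles form a sequence as in the definition of $b$.

Suppose a surviving record $(x,t)$ of class $j$ lies in a repeated piece, in queue $u$. By time $t$, the object has followed a closed walk through $u$ and has been examined at every vertex of that walk. It is young, so (F2) shows that all these vertices have $\rho(t)\le M_j$. The walk contains a directed cycle through $u$. The last vertex $v$ of that cycle is closing, and (3) gives
$$M_j/q<\rho_u(t)\le\rho_v(t)\le M_j.\tag{4}$$

For each queue $u$ with $\rho_u(t)$ finite, put $\sigma_u=\lambda h/\rho_u(t)$. Assign it the wide interval $(\sigma_u/q,\sigma_u]$ if it is closing, and the narrow interval $(\sigma_u/p,\sigma_u]$ otherwise. Recall that $M_j=\lambda h/L_j$ and $p\le q$. By (2) and (4), every class with a surviving record at time $t$ has its size in one of these intervals.

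There are at most $a$ intervals, and at most $b$ are wide. They therefore cover at most $\kappa$ classes, and the surviving weight at time $t$ is at most $\kappa$. Summing over $t$ and adding the deleted weight gives
$$\mathbb E[\text{hits}]\le\kappa T+5\varepsilon Q+O(1).$$
Dividing by $Q=mT$ and letting $T\to\infty$ proves Lemma 1. ∎

## B Details of the Deadline Policy

This appendix proves Lemma 2 by adapting the potential function of [4]. Let $\mathcal A$ and $\mathcal O$ be the contents of the online and offline caches. We may assume that the offline cache changes only on its misses. For $x\in\mathcal A$, put
$$\mathrm{cr}(x)=L_x\,(\mathrm{deadline}(x)-V)/R,$$
and put $\mathrm{cr}(x)=0$ otherwise. Credits lie in $[0,\gamma]$ and are at least one on admission. Define
$$\Phi=\sum_{x\in\mathcal A}\mathrm{cr}(x)+\beta\sum_{x\in\mathcal O}\big(\gamma-\mathrm{cr}(x)\big).$$
Then $\Phi\ge0$, and $\Phi=0$ initially. Let the offline cache serve each request first.

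- An offline eviction does not increase $\Phi$. An offline admission increases it by at most $\beta\gamma$.
- The clock advances only while $\mathcal A$ holds more than $\beta B$ bytes. An advance by $\Delta$ changes $\Phi$ by $(\Delta/R)\big(\beta\,\mathrm{size}(\mathcal A\cap\mathcal O)-\mathrm{size}(\mathcal A)\big)\le0$.
- An online eviction occurs at zero credit and leaves $\Phi$ unchanged.
- An online admission of $x\in\mathcal O$ decreases $\Phi$ by at least $\beta-1$.
- An online admission of $x\notin\mathcal O$ increases $\Phi$ by at most $\gamma$. In this case the offline cache missed and admitted nothing, and $\beta-1+\gamma\le\beta\gamma$.

Every request therefore satisfies
$$(\beta-1)\,\mathbf 1\{\text{online miss}\}+\Delta\Phi\le\beta\gamma\,\mathbf 1\{\text{offline miss}\}.$$
Summing over the trace proves Lemma 2. ∎

## C Scheduling a SIEVE Hand

This appendix completes Theorems 2 and 3(b) for SIEVE segments. In Theorem 2, the two queues of such a segment are consecutive vertices $u_{i-1},u_i$, and the second is marked. Write $d'=d_{i-1}$ and $d=d_i\ge d'$. Call objects assigned to $u_{i-1}$ *short* and objects assigned to $u_i$ *long*. A short object needs lifetime $d'$. A long object has $z_x\le wd$ and needs a lifetime in $[z_x,z_x+d]$.

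Insert both kinds at the newest end of the list. Move the hand by the following rules, applying the first rule first when both are due.

1. When a short object reaches age $d'$, advance the hand to it and evict it. If nothing remains ahead of the hand, the hand waits.
2. At each positive multiple of $d$, run the hand to the newest end and wrap. Then make one full pass, evicting every long object of age at least $z_x$, and wrap again.

Short objects expire in insertion order. Rule 1 therefore passes only long objects, and Rule 2 leaves the hand at the oldest end. By induction, no short object is behind the hand when Rule 1 is applied, so that rule never needs a wrap.

A short object has lifetime exactly $d'$. A long object is evicted at the first multiple of $d$ at which its age is at least $z_x$, so its lifetime lies in $[z_x,z_x+d)$.

From the end of one application of Rule 2 to the end of the next, each object is examined at most twice. The same holds up to the end of the first application. A long object meets at most $w+1$ applications, so it is examined at most $2(w+1)\le4w$ times. A short object meets at most one application and is examined at most three times. ∎
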